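# Element-based Affine Formation Control: a Connectivity Condition and a Sharp Leader Bound on Triangulated Disks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes limits on what signed element weights can achieve in the element-based Laplacian controller of Cao and Xie. The weights must balance the followers and make their stiffness matrix positive definite, and the connectivity needed for this was left open. For a triangulated disk with a generic planar reference, we prove that such weights exist only if every set of $k\ge1$ followers meets at least $2k+1$ triangles. Conversely, when the leaders lie on the boundary, this condition yields positive weights on a nonempty open set of references, whose triangles may overlap. A generic disk with $B$ boundary agents therefore needs at least $\lceil(B+3)/2\rceil$ leaders, and we attain this bound with convex tilings for every $B\ge3$. Rootedness and universal rigidity are not sufficient: on a convex strip, edge weights need three leaders, whereas element weights generically need more than half of the agents. In 3D, by contrast, six leaders suffice on an open set of Delaunay meshes with arbitrarily many boundary agents.

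## I. Introduction

Affine formation control lets a few leaders translate, rotate, scale and shear a large team whose other members run a fixed linear law. Its appeal rests on the number of leaders being independent of the size of the team.

With one weight per edge, the graphical conditions are well understood. For generic references in $\mathbb R^d$, stabilizability corresponds to universal rigidity on undirected graphs and to $(d+1)$-rootedness on directed graphs [2], and $d+1$ leaders can steer the formation [3]. Every generically globally rigid graph is universally rigid on some open set of references [4].

Cao and Xie [1] instead assign one weight to each simplex and derive the Laplacian from the Dirichlet energy of the deformation gradient. To hold followers outside the convex hull of the leaders, they search for signed weights by a semidefinite program (SDP). They observe that a sparse mesh may offer too few weights. They leave open the connectivity condition for feasibility and its relation to rootedness and universal rigidity [1, Sec. IV-C].

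In a separate line of work, volume rigidity studies motions that preserve the volumes of simplices. Bulavka, Nevo and Peled [5] proved that a triangulated disk with three boundary vertices is generically minimally volume-rigid. They also showed that the natural counting condition does not characterize volume rigidity of general complexes.

This paper connects the two subjects to answer the question of [1] for triangulated disks, the class produced by planar Delaunay triangulation. The contributions are threefold:

1. We characterize generic area rigidity of a triangulated disk with an arbitrary set of pinned vertices. This gives a condition that is necessary for feasibility at generic references. For boundary leaders, it is also sufficient for feasibility on an open set of possibly folded references.
2. We prove the generic lower bound $\lceil(B+3)/2\rceil$ on the number of leaders, attain it with convex tilings, and separate element weights from edge weights.
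3. We show that the leader bound fails in 3D, and that the condition is not necessary for complexes other than disks.

Our contraction step is Whiteley's vertex splitting [6], as adapted to volumes in [5, Lemma 3.1]. Decomposition at tight sets is familiar from bar frameworks [7], [8]. Appendix D adapts Connelly's idea that a generic stress persists along flexes [9]. Skew matrices of triangle stresses also appear in [10].

Section II formulates the problem, and Sec. III relates weights to volume rigidity. Section IV presents the main results, Sec. V gives examples beyond disks, and Sec. VI concludes. The longer proofs are in the Appendix.

*Notations:* A property is *generic* if it holds outside a proper algebraic set of configurations. The indicator vector of agent $i$ is $\phi_i$, and $x^\perp$ is the rotation of $x\in\mathbb R^2$ by $90^\circ$. We write $X+u$ and $X-u$ for adding and removing a vertex.

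## II. Problem Formulation

Consider $N$ agents, divided into leaders $\mathcal L$ and followers $\mathcal F$, with reference configuration $q\in\mathbb R^{dN}$. Let $\mathcal E$ be a set of $d$-simplices, called *elements*, that covers the agents and has a connected dual graph. As in [1], the reference simplices are nondegenerate. We call $q$ a *tiling* if they do not overlap.

For $h\in\mathbb R^N$, let $\nabla_eh$ be the gradient of the affine interpolant of $h$ on the reference element $e$. The stiffness matrix of [1] is defined by
$$h^\top L(w)h=\sum_{e\in\mathcal E}w_e\|\nabla_eh\|^2. \tag{1}$$
We call $q$ *feasible* if some $w\in\mathbb R^{\mathcal E}$ satisfies
$$\sum_jL_{ij}(w)q_j=0\quad(i\in\mathcal F),\qquad L_{\mathcal{FF}}(w)\succ0. \tag{2}$$
By homogeneity, this is feasibility of the SDP of [1] with any prescribed margin $\lambda_{\min}>0$.

A *planar mesh* is a simple plane graph all of whose bounded faces are triangles. These faces are its elements. For the inductions, we allow planar meshes to be disconnected or to have cut vertices.

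**Assumption 1 (Disk Topology).** We have $d=2$, and $\mathcal E$ consists of the elements of a planar mesh whose outer face is bounded by a cycle. The $B$ agents on this cycle are the *boundary agents*.

This assumption is combinatorial and does not require $q$ to be a tiling. For a set $X$ of agents, define its *surplus*
$$\sigma(X)=\#\{e\in\mathcal E: e\cap X\ne\emptyset\}-2|X|.$$

## III. Element-based Weight Design

Order the vertices of each element, and let
$$A_e(q)=\det[q_{e_1}-q_{e_0},\dots,q_{e_d}-q_{e_0}].$$
Let $R(q)$ be the Jacobian of $(A_e)_{e\in\mathcal E}$ with respect to the follower positions. The following notions apply to degenerate configurations as well.

- A *motion* is a vector $z\in\ker R(q)$, extended by zero to the leaders. The configuration is *rigid* if its only motion is zero.
- A vector $\rho\in\mathbb R^{\mathcal E}$ exerts the *force* $\sum_e\rho_e\,\partial A_e/\partial q_i$ on agent $i$.
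- A *stress* is a vector $\rho$ that exerts no force on any follower, that is, $R(q)^\top\rho=0$. It is *positive* if $\rho_eA_e>0$ for every $e$.

**Lemma 1.**

1. *The equations in (2) hold if and only if $\rho_e=w_e/A_e$ is a stress.*
2. *Near a rigid configuration, all configurations are rigid and every stress extends smoothly. At a rigid configuration, any prescribed forces on the followers are exerted by some $\rho$.*
3. *If the dual graph is connected and there is a leader, a positive stress makes $q$ feasible.*

*Proof.* By (1), $\sum_jL_{ij}q_j=\sum_ew_e\nabla_e\phi_i$. Cramer's rule gives $\partial A_e/\partial q_i=A_e\nabla_e\phi_i$, which proves 1). Statement 2) holds because $R$ has full column rank. For 3), positive weights make (1) vanish only for constant $h$. ∎

In particular, one rigid configuration, even a degenerate one, proves generic rigidity.

## IV. Theoretical Analysis

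We first give the connectivity condition, then derive the leader bound, and finally compare with the conditions for edge weights.

### A. Connectivity Condition

Comparing the numbers of weights and equations does not settle feasibility, because the equations may be dependent at every reference (see Sec. V-B). The following result, proved in Appendix B, controls such dependencies.

**Theorem 1.** *A planar mesh with an arbitrary leader set is generically rigid if and only if $\sigma(X)\ge0$ for every $X\subseteq\mathcal F$.*

Feasibility requires one further element for every set:
$$\sigma(X)\ge1\quad\text{for every nonempty }X\subseteq\mathcal F. \tag{3}$$

**Theorem 2.** *Let Assumption 1 hold.*

1. *For any leader set, if (3) fails, then a generic reference is infeasible. In fact, there is a follower all of whose elements have weight zero in every solution of the equations in (2).*
2. *If (3) holds and all leaders are boundary agents, then a nonempty open set of references, not necessarily tilings, is feasible with positive weights.*

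*Proof.* Part 2) is proved in Appendix D. For 1), choose a minimal nonempty $X\subseteq\mathcal F$ with $\sigma(X)\le0$. Then $\sigma(X)\ge-1$. This is clear for a singleton, and otherwise $\sigma(X)\ge\sigma(X-u)-2\ge-1$ for $u\in X$.

If $\sigma(X)=-1$, then $X$ contains a boundary agent by fact (M2) of Appendix A. Attach at that agent one triangle with two new vertices.

Now $\sigma(X)=0$, and all subsets of $X$ have nonnegative surplus. Apply Theorem 1 with follower set $X$. The Jacobian of the elements meeting $X$, taken with respect to the positions in $X$, is square and generically nonsingular. By Lemma 1, the equations at $X$ force $w_e=0$ for every element meeting $X$. Hence $L_{ii}=0$ for $i\in X$. ∎

**Remark 1.** Condition (3) can be checked in polynomial time. Take two copies of every follower and a third copy of one follower $u$. By Hall's theorem, (3) says that for every choice of $u$, the copies can be matched to distinct incident elements.

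### B. Number of Leaders

The extremal example is the *strip* $\mathcal S_n$. It has $2n+3$ agents, in boundary order $u_0,\dots,u_{n+1},\ell_n,\dots,\ell_0$, and elements
$$u_iu_{i+1}\ell_i\quad(0\le i\le n),\qquad u_i\ell_{i-1}\ell_i\quad(1\le i\le n).$$

**Theorem 3.** *Under Assumption 1, a generic reference is infeasible unless*
$$|\mathcal L|\ge\left\lceil\frac{B+3}{2}\right\rceil,$$
*wherever the leaders are placed. For all $N\ge B\ge3$, some disk with exactly this many leaders is feasible, with positive weights, on a nonempty open set of tilings of strictly convex polygons.*

*Proof.* Euler's formula gives $|\mathcal E|=2N-B-2$. If $\mathcal F\ne\emptyset$, then (3) requires $2N-B-2\ge2(N-|\mathcal L|)+1$, which is the bound. If $\mathcal F=\emptyset$, the bound is trivial.

For sharpness, take $\mathcal S_n$ with followers $u_1,\dots,u_n$, so that there are $n+3$ leaders. Place the agents on a circle in boundary order, with the $\ell_i$ distinct and all the $u_i$ at one further point $P$.

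Orient the elements coherently. Then $\sum_eA_e$ is twice the area of the boundary polygon. Its gradient at a follower $u_i$ is $\pm(q_{u_{i+1}}-q_{u_{i-1}})^\perp=0$, so $\rho\equiv1$ is a stress.

This configuration is rigid. Indeed, if a motion vanishes at $u_{i-1}$, the elements $u_{i-1}u_i\ell_{i-1}$ and $u_i\ell_{i-1}\ell_i$ make $z_{u_i}$ parallel to both $q_{\ell_{i-1}}-P$ and $q_{\ell_i}-q_{\ell_{i-1}}$. Thus $z_{u_i}=0$.

Spread the $u_i$ slightly along the circle. All $A_e$ become positive, and Lemma 1 gives a stress close to $1$. This yields positive weights on an open set of convex tilings.

For even $B$, attach a triangle with one new leader to the side $u_0\ell_0$. To increase $N$, subdivide an element by a new follower and share its weight in proportion to the areas. The three signed areas add up identically to the old one, so equilibrium is preserved. ∎

**Remark 2.** Each follower $u_i$ above is a vertex of the convex hull. Thus, contrary to the discussion preceding the SDP in [1], positive element weights can hold followers outside the convex hull of the leaders. This is possible because obtuse triangles contribute negative edge weights.

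### C. Connections with Existing Conditions

Call a symmetric matrix $K$ an *edge solution* if it has zero row sums, its off-diagonal entries are supported on mesh edges, and it satisfies (2) in place of $L(w)$. Every feasible $L(w)$ is an edge solution. The graph is *3-rooted* at $\mathcal L$ if every follower has three paths to leaders that share only that follower.

**Proposition 1.** *Let $d=2$, with no three reference points collinear.*

1. *If an edge solution exists, the graph is 3-rooted at $\mathcal L$, and the framework with all pairs of leaders joined is universally rigid.*
2. *On $\mathcal S_n$, let $\mathcal L$ contain $u_0,u_{n+1}$ and at least one other agent. Every strictly convex tiling has an edge solution. However, if $|\mathcal L|\le n+2$, a generic reference is infeasible for element weights.*

*Proof.* 1) Let $Q$ be the quadratic form of $K$, summed over coordinates. Suppose that $p$, in any dimension, has the same edge lengths and leader positions as $q$. By equilibrium, $0=Q(p)-Q(q)=Q(p-q)$, so $p=q$. This is the classical energy argument for universal rigidity [11].

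If rootedness failed, Menger's theorem would give at most two agents that separate a follower from the remaining leaders. Reflecting its component in a line through these agents would give such a $p\ne q$.

2) Let $\gamma:[0,1]\to\mathbb R^2$ parametrize the segment from $q_{u_0}$ to $q_{u_{n+1}}$ affinely. It crosses every diagonal of the strip. With $\hat h$ the piecewise affine interpolant of $h$, define
$$h^\top Kh=\int_0^1\Big(\frac{d}{ds}\hat h(\gamma(s))\Big)^2ds.$$
This matrix has the required support and row sums. If $g$ is a coordinate of $q$, then $h^\top Kg$ is a multiple of $h_{u_{n+1}}-h_{u_0}$. Hence the followers are in equilibrium.

Suppose that $h^\top Kh=0$. The jump of $\nabla\hat h$ across a diagonal is orthogonal both to the diagonal and to $\gamma$, so it vanishes. Thus $\hat h$ is affine, and it is zero if it vanishes at three leaders. The last assertion follows from Theorem 3. ∎

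## V. Examples Beyond Planar Disks

### A. Tetrahedral Meshes

**Proposition 2.** *For every $N\ge7$, there is a nonempty open set of references in $\mathbb R^3$, with every agent a vertex of the convex hull, whose Delaunay meshes are feasible with six leaders.*

*Proof.* Start from the classical configuration $q_i=(t_i,t_i^2,t_i^3)$ with $0<t_1<\dots<t_N$, which is in convex position. Along this curve, the equation of a sphere is $t^6+t^4+(\text{a cubic})=0$. By Descartes' rule, it has at most four positive roots, counted with multiplicity. Hence the sphere through agents $i,i+1,j,j+1$, with $i+1<j$, has all other agents strictly outside. These tetrahedra remain Delaunay under small perturbations.

Let $1,\dots,6$ be the leaders. For each $k\ge7$, use the four elements $\{i,i+1,k-1,k\}$ with $1\le i\le4$, and let $g_i$ be the gradients of $\phi_k$ on them. All other elements receive weight zero.

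We claim that generically the $g_i$ span $\mathbb R^3$, and that their relation $\sum_i\alpha_ig_i=0$ has $c:=\sum_i\alpha_i\|g_i\|^2\ne0$. These conditions are rational in $q$, so one example suffices.

Take $q_{k-1}=0$ and $q_k=(0,0,1)$. Prescribe $g_i=(\pi_i,1)$, where the four points $\pi_i\in\mathbb R^2$ are not concyclic and no three are collinear. These gradients are realized by letting $q_{i+1}$ span the line orthogonal to $g_i$ and $g_{i+1}$ for $i=1,2,3$, and taking general $q_1\perp g_1$ and $q_5\perp g_4$. Then $c=\sum_i\alpha_i\|\pi_i\|^2\ne0$, which proves the claim.

Choose the sign of $\alpha$ so that $c>0$, and add the followers in order. The spanning property preserves rigidity at each step. Give the four new elements the weights $\varepsilon\alpha_i$, and cancel their forces on earlier followers by an $O(\varepsilon)$ change of the earlier weights. The follower matrix becomes
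$$\begin{bmatrix}L_{\rm old}+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon c\end{bmatrix},$$
which is positive definite for small $\varepsilon>0$. ∎

### B. Several Elements on One Edge

**Proposition 3.** *The complex with followers $u,v$, leaders $1,\dots,4$ and elements $uvj$, $1\le j\le4$, violates (3), but is feasible on a nonempty open set of planar references.*

*Proof.* We have $\sigma(\{u,v\})=0$. Take the line through the followers as the first axis. Suppose that $q_j=(s_j,d_j)$ with $d_j>0$, and that $q_4$ lies inside the triangle $q_1q_2q_3$, with barycentric coordinates $\beta_1,\beta_2,\beta_3>0$. Put $\beta_4=-1$ and $w_j=\beta_jd_j$.

Let $h$ vanish at the leaders, and let $g(s)$ be the affine function on the axis that interpolates $h_u,h_v$. Then $\nabla_jh=(g',-g(s_j)/d_j)$. Hence $\sum_jw_j\nabla_jh=0$, which is equilibrium. Moreover,
$$h^\top Lh=\sum_{j\le3}\beta_j\frac{g(s_j)^2}{d_j}-\frac{\big(\sum_{j\le3}\beta_jg(s_j)\big)^2}{\sum_{j\le3}\beta_jd_j}\ge0$$
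by the Cauchy–Schwarz inequality. Equality requires $g(s_j)=\kappa d_j$ for some $\kappa$ at three noncollinear points, which forces $g=0$. ∎

## VI. Conclusions and Future Work

On a triangulated disk with a generic reference, element weights of any sign require condition (3), and therefore more than $B/2$ leaders. The leader bound is sharp for convex tilings. For boundary leaders, (3) characterizes feasibility on some open set of references.

We have not shown that this open set can always be chosen to consist of tilings, or that (3) is sufficient when some leaders are interior. A characterization in 3D and bounds on the stability margin are also left open.

## VII. Appendix

### A. Planar meshes and contraction

Let $G$ be a planar mesh. An edge is *inner* if it is a side of two elements, whose third vertices are its *apexes*. A 3-cycle is *nonfacial* if it encloses a vertex. The elements at a vertex $u$ form *fans*, which are maximal runs joined by inner edges at $u$. Two edges at $u$ are *consecutive* if they are sides of one element. We use two elementary facts.

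**(M1)** *Different fans at $u$ meet different components of $G-u$.* A path between them would close a cycle through $u$, and the elements inside it would join the fans. Thus, if $u$ has several fans, it lies on the outer face. Dividing the components into two groups then splits $G$ into planar meshes that share only $u$.

**(M2)** *A nonempty set $X$ of vertices off the outer face has $\sigma(X)\ge1$.* In a straight-line drawing, the angles at $X$ sum to $2\pi|X|$. The angles of each element sum to $\pi$, and some element meeting $X$ has a corner outside $X$.

Let $\chi(X,Y)$ count the elements that meet both $X$ and $Y$ but not $X\cap Y$. Then
$$\sigma(X)+\sigma(Y)=\sigma(X\cup Y)+\sigma(X\cap Y)+\chi(X,Y). \tag{4}$$

An inner edge $uv$ with $u\in\mathcal F$ is *contractible* if it lies on no nonfacial 3-cycle. Let $a,b$ be its apexes. Merging $u$ into $v$, which keeps its role as leader or follower, gives a planar mesh $G/uv$ without the elements $uva$ and $uvb$. Vertices on the outer face stay on it. For $X\subseteq\mathcal F-u$,
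$$\sigma_{G/uv}(X)=\begin{cases}\sigma(X+u),&v\in X,\\ \sigma(X)-|X\cap\{a,b\}|,&v\notin X.\end{cases} \tag{5}$$

**Lemma 2.** *Let $G/uv$ be rigid at a configuration with $q_a,q_v,q_b$ noncollinear, and set $q_u=q_v$. Then $G$ is rigid, and every stress of $G/uv$ extends uniquely to a stress of $G$.*

*Proof.* The rows of $uva$ and $uvb$ are $z\mapsto n_a\cdot(z_u-z_v)$ and $z\mapsto n_b\cdot(z_u-z_v)$. Here $n_a=\pm(q_a-q_v)^\perp$ and $n_b=\pm(q_b-q_v)^\perp$ are independent. A motion therefore has $z_u=z_v$ and descends to $G/uv$.

Given a stress of $G/uv$, balance at $u$ determines the two new entries. If $v$ is a follower, balance at $v$ follows from balance at the merged vertex. ∎

**Lemma 3.** *Suppose that $\sigma(Z)=s\ge0$ and that every nonempty proper subset of $Z$ has surplus at least $s+1$. Let $uv$ be an inner edge with $u,v\in Z$. If $X\subseteq Z\setminus\{u,v\}$ contains both apexes, then $\sigma(X)\ge s+2$.*

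*Proof.* If $uv$ lies on a cycle of $G-X$, that cycle separates the apexes. It splits $X$ into two nonempty parts with no element meeting both, so $\sigma(X)\ge2s+2$.

Otherwise $uv$ is a bridge of $G-X$. Let $U$ consist of the vertices of $Z\setminus X$ that are connected to $u$ in $G-X-uv$. Let $W$ be the rest of $Z\setminus X$, which contains $v$. No element avoiding $X$ meets both $U$ and $W$. By (4),
$$\sigma(X)=\sigma(X\cup U)+\sigma(X\cup W)-s\ge s+2.\qquad∎$$

### B. Proof of Theorem 1

Necessity follows by counting the nonzero rows in the columns of $X$. For sufficiency, we use induction on $|\mathcal F|$ and then on $|\mathcal E|$. The case $|\mathcal F|\le1$ is immediate.

*1) Sets of zero surplus.* If all nonempty follower sets have positive surplus, delete an edge that lies on exactly one element and apply induction.

Suppose that a nonempty proper subset $X\subset\mathcal F$ has $\sigma(X)=0$. No cycle of $G-X$ encloses a vertex of $X$. Otherwise the enclosed part $X_0$ would give $\sigma(X)=\sigma(X_0)+\sigma(X\setminus X_0)\ge1$ by (M2).

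Hence $G-X$ is a planar mesh whose elements are those avoiding $X$, and $\sigma_{G-X}(Y)=\sigma(X\cup Y)\ge0$ for $Y\subseteq\mathcal F\setminus X$. By induction, a motion at a generic configuration vanishes on $\mathcal F\setminus X$. By induction for $G$ with follower set $X$, it then vanishes on $X$.

We may therefore assume that
$$\sigma(\mathcal F)=0,\qquad\sigma(X)\ge1\quad(\emptyset\ne X\subsetneq\mathcal F). \tag{6}$$
Each follower $u$ then lies in at least three elements. At most one of them contains no other follower, because $\sigma(\mathcal F-u)\ge1$. Also, by (4), whenever $\mathcal F$ is split into two nonempty parts, some element meets both.

*2) Cut vertices.* Suppose that two components of $G-u$ contain followers, for some $u\in\mathcal F$. By the last observation, each of them meets a fan at $u$. Split $G$ at $u$ into $G_1,G_2$, separating these components.

Attach to $G_i$ at $u$ a triangle with two new leaders. The result has fewer followers and satisfies the hypothesis. Indeed, $u$ lies in at least two elements, and a larger set $X\ni u$ has surplus at least $\sigma(X-u)-2+1\ge0$.

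By induction, at a generic configuration the motions of $G_i$ form a space of dimension at most one, on which $z\mapsto z_u$ is injective. Rotate $G_2$ about $q_u$ so that the two images meet only in zero. Then $G$ is rigid. We may thus assume that no such $u$ exists.

*3) Contraction.* If some contraction preserves nonnegative surplus, we finish by Lemma 2. Otherwise, (5), (6) and Lemma 3 give the following property.

$(\ast)$ *For every contractible edge $uv$ at a follower $u$, the vertex $v$ is a leader, and both apexes belong to a set $X\subseteq\mathcal F-u$ with $\sigma(X)=1$.*

In particular, two consecutive edges at a follower cannot both be contractible.

*4) Every inner edge at a follower is contractible.* Among the nonfacial 3-cycles with a follower on or inside them, let $abc$ be an innermost one. Any edge at a follower that runs inside it is contractible. By $(\ast)$, no follower lies strictly inside.

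So some corner $a$ is a follower, and it has exactly one edge $a\ell$ inside. The vertex $\ell$ is a leader, and the apexes $b,c$ are followers. By the choice of $abc$, the 3-cycle $\ell bc$ is also an element.

Let $X_a,X_b,X_c$ be the sets given by $(\ast)$ for $a\ell,b\ell,c\ell$. The set $W=X_a\cap X_b$ contains $c$ but neither $a$ nor $b$. The element $\ell ab$ is counted by $\chi(X_a,X_b)$, so (4) gives $\sigma(W)\le1$. The elements $\ell ca$ and $\ell cb$ are counted by $\chi(W,X_c)$. Thus (4) and (6) give $W\cap X_c=\emptyset$ and $\chi(W,X_c)=2$.

It follows that $ca$ and $cb$ are not inner, and by symmetry neither is $ab$. So $abc$ lies inside no other 3-cycle. Consequently, no nonfacial 3-cycle through a follower has an inner side, which proves the claim.

*5) The remaining case.* Each fan at a follower $u$ now has at most two elements. By (M1) and step 2, at most one fan contains other followers. Hence $u$ lies in exactly three elements:

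- two elements $u\ell u^-$ and $u\ell u^+$, with $\ell$ a leader and $u^-\ne u^+$ followers;
- one element $t_u$ whose component of $G-u$ contains only leaders.

The followers thus form cycles, each around a common leader $\ell$. Orient them so that $(u^+)^-=u$. The components attached through the elements $t_u$ are disjoint and contain none of these central leaders.

Start from a generic configuration. Rotate each such component about $q_u$ until the side of $t_u$ opposite $u$ is parallel to $q_\ell-q_{u^-}$. A motion then satisfies $z_u\parallel q_\ell-q_{u^-}$ for every $u$. In particular, $z_{u^+}$ does not change the area of $u\ell u^+$, and this element forces $z_u\parallel q_\ell-q_{u^+}$ as well. Therefore $z=0$. ∎

### C. Choice of a contraction

Call a follower set *critical* if its surplus is $1$. An element is *central at* a follower if that follower lies in exactly three elements, forming one fan, and it is the middle one.

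**Lemma 4.** *Suppose that (3) holds, a critical set exists, there is no nonfacial 3-cycle, and every follower has one fan. Let $t$ be the empty set or an element that is central at no follower. Then some contractible edge that is not a side of $t$ preserves (3) under contraction.*

*Proof.* All inner edges at followers are contractible. A *blocker* of such an edge $uv$, with apexes $a,b$, is a nonempty $Y\subseteq\mathcal F\setminus\{u,v\}$ with $\sigma(Y)\le|Y\cap\{a,b\}|$. By (5), we need an edge without a blocker.

By (3) and (4), the union of two critical sets is critical if they intersect or if an element meets both. At most one element meets both of two disjoint critical sets.

We prove the following claim by induction on $|X|$. The lemma is the case $X=\mathcal F$.

*If $X\subseteq\mathcal F$ contains a critical set and $t$ is central at no vertex of $X$, then some inner edge with an end in $X$ is not a side of $t$ and has no blocker contained in $X$.*

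*1) No proper subset of $X$ is critical.* If $X=\{u\}$, then $u$ has two inner edges, and one of them is not a side of $t$.

Otherwise each $u\in X$ lies in at least four elements, so it has at least three inner edges in a row. By Lemma 3 with $s=1$, an edge $uv$ can have a blocker in $X$ only if $v\notin X$ and both apexes lie in $X$. This cannot happen for two consecutive edges, which settles the case $X\not\subseteq t$.

If $X\subseteq t$, take $u\in X$ and an inner edge at $u$ that is not a side of $t$. Its apexes cannot both lie in $t$, since three elements would then surround $u$.

*2) Some proper subset of $X$ is critical.* Fix $x\in X$, with $x\in t$ if $t$ meets $X$. Let $X_1$ be a maximal critical subset of $X-x$ if one exists, and any proper critical subset of $X$ otherwise. Call a critical set $Y\subseteq X\setminus X_1$ a *neighbor* if some element meets both $X_1$ and $Y$. By the choice of $X_1$, every neighbor contains $x$.

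If there is no neighbor, put $t'=t$. Otherwise the union of all neighbors is a neighbor, and we let $t'$ be the unique element meeting both this union and $X_1$. By uniqueness, the sides of $t'$ joining these two sets are not inner. In both cases, $t'$ is central at no vertex of $X_1$.

Apply induction to $(X_1,t')$ to obtain an edge $uv$ with $u\in X_1$. It is not a side of $t$, since otherwise $t$ would contain both $u$ and $x$, giving $t=t'$.

Suppose that $uv$ has a blocker $Y\subseteq X$, containing $k$ apexes. Each apex in $Y\setminus X_1$ contributes an element to $\chi=\chi(X_1,Y)$. By (3) and (4),
$$\sigma(X_1\cap Y)\le\sigma(Y)-\chi\le k-\chi\le|X_1\cap Y\cap\{a,b\}|.$$
Since $X_1$ contains no blocker, $X_1\cap Y=\emptyset$, and hence $\sigma(Y)=k=\chi$. So every element meeting both sets has $uv$ as a side, and the edge from $u$ to an apex in $Y$ is not inner.

If $k=2$, the fan at $u$ has only two elements, contradicting (3). If $k=1$, then $Y$ is a neighbor and $uv$ is a side of $t'$, again a contradiction. ∎

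### D. Proof of Theorem 2, part 2

Call a planar mesh *good* if it has a positive stress on a nonempty open set of configurations. By Lemma 1, one rigid configuration with a positive stress suffices.

We prove by induction on $|\mathcal E|$ that a planar mesh is good if it satisfies (3) and all its leaders lie on the outer face. The case $\mathcal F=\emptyset$ is trivial.

*1) A nonfacial 3-cycle.* The set $I$ that it encloses consists of followers and meets exactly $2|I|+1$ elements. In $G-I$, a set $X$ has surplus $\sigma(X\cup I)$ if it meets the cycle, and $\sigma(X)$ otherwise. So $G-I$ is good by induction.

Place $I$ so that the enclosed elements tile the triangle, which is a nonempty open condition. Share the weight of the triangle in proportion to their areas. This preserves equilibrium, so $G$ is good.

*2) No critical set.* Delete an edge lying on exactly one element $t$. The remaining mesh is good by induction and generically rigid by Theorem 1. Give $t$ a small positive weight, and cancel its forces by a small change of the other weights.

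*3) A follower $u$ with several fans.* Split $G$ at $u$ into $G_1,G_2$, each containing a fan. With $u$ treated as a leader, both are good and generically rigid.

Let $\mu_i$ be the least surplus in $G_i$ of a follower set containing $u$. Condition (3) gives $\mu_1+\mu_2+2\ge1$, so we may assume that $\mu_1\ge0$. By Theorem 1, $G_1$ is generically rigid with $u$ a follower.

If $\mu_2\le-2$, then $\mu_1\ge1$, so $G_1$ is good with $u$ a follower. Add a small positive stress of $G_2$, with $u$ treated as a leader there. Cancel its force on $u$ by a small change in $G_1$.

If $\mu_2\ge-1$, Theorem 1 applies to $G_2$ with $u$ a follower, once a triangle with two new leaders is attached at $u$. Thus, in each $G_i$, turning $u$ from a leader into a follower increases the generic rank of $R$. With $u$ a leader, each $G_i$ therefore has a stress exerting a nonzero force on $u$. By perturbation, it has a positive one. Rotate $G_2$ about $q_u$ and rescale its stress so that the two forces cancel.

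In both cases the combined configuration is rigid, so $G$ is good.

*4) Every element is redundant.* If steps 1–3 do not apply, the hypotheses of Lemma 4 hold. Call an element $t$ *redundant* if $R$ without its row has generically full column rank. At a rigid configuration, deleting this row preserves the rank exactly when some stress has $\rho_t\ne0$.

If $t$ is central at no follower, contract the edge given by Lemma 4. The contracted mesh is good by induction. Lemma 2 then gives a rigid configuration of $G$ and a stress with $\rho_t\ne0$.

If $t$ is central at $u$, an end element of that fan has a side that is not inner. Deleting this side and applying Theorem 1 shows that the end element is redundant. The three area gradients at $u$ are generically pairwise independent, so a stress that is nonzero on the end element is nonzero on $t$. Hence every element is redundant.

*5) Redundancy survives the collapse of an edge.* Fix an edge $uv$ given by Lemma 4, with apexes $a,b$. Choose a nonempty relatively open set $\Sigma\subseteq\{q:q_u=q_v\}$ on which:

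- $G/uv$ is rigid and has a positive stress;
- $q_a-q_v$ and $q_b-q_v$ are independent and have nonzero first coordinates.

By Lemma 2, $G$ is rigid on $\Sigma$. Let $t=uvb$. Suppose, for a contradiction, that all stresses vanish on $t$ throughout a nonempty relatively open set $\Sigma'\subseteq\Sigma$.

For $q\in\Sigma'$, there is then a unique $z(q)$, smooth in $q$ and zero at the leaders, such that $R(q)z$ is the unit vector of $t$. The two rows displayed in the proof of Lemma 2 show that $z_u-z_v$ is a nonzero multiple of $q_a-q_v$. Write $q=(x,y)$ and $z=(g,\tilde g)$ in terms of coordinate vectors in $\mathbb R^N$. Then $g_u\ne g_v$.

For every $\rho$, we have
$$\sum_e\rho_eA_e(x,y)=x^\top\Omega_\rho y$$
with a skew-symmetric matrix $\Omega_\rho$. The vector $\rho$ is a stress exactly when $\Omega_\rho x$ and $\Omega_\rho y$ vanish at the followers.

Fix $q\in\Sigma'$, a stress $\rho$ at $q$, and any $\eta\in\mathbb R^N$ with $\eta_u=\eta_v$. Extend $\rho$ smoothly to stresses $\rho(s)$ at $(x,y+s\eta)\in\Sigma'$. Keeping $z=z(q)$ fixed, differentiate the identity $\rho(s)^\top R(x,y+s\eta)z=0$ at $s=0$. This gives
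$$\dot\rho_t(0)+g^\top\Omega_\rho\eta=0.$$
The first term vanishes by assumption. Since $\eta$ is constrained only by $\eta_u=\eta_v$, we obtain $\Omega_\rho g=\alpha(\phi_u-\phi_v)$ for some $\alpha$. Skew-symmetry yields
$$0=g^\top\Omega_\rho g=\alpha(g_u-g_v),$$
so $\Omega_\rho g=0$.

Every stress at $q$ is therefore a stress at $(x+\xi_1g,\,y+\xi_2g)$ for all $\xi\in\mathbb R^2$. Because $g_u\ne g_v$, the inverse function theorem shows that these configurations, with $q\in\Sigma'$ and $\xi$ small, fill an open subset of $\mathbb R^{2N}$. The stress space has constant dimension near $\Sigma'$. Hence all stresses vanish on $t$ throughout an open set, contradicting step 4.

The same argument applies to $uva$. So on a dense open subset of $\Sigma$, each of the two collapsed elements carries a nonzero entry of some stress.

*6) Splitting the vertex.* At such a configuration, extend a positive stress of $G/uv$ to $G$. Perturb it within the stress space so that both new entries are nonzero.

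Move $u$ to $q_v+\varepsilon\xi$. The determinants of the collapsed elements become $\varepsilon\,n_a\cdot\xi$ and $\varepsilon\,n_b\cdot\xi$. Since $n_a,n_b$ are independent, we can choose $\xi$ so that these have the signs of the two new entries. For small $\varepsilon>0$, Lemma 1 gives a rigid configuration with a positive stress. Thus $G$ is good, and the induction is complete.

Finally, a disk satisfying (3) has a leader, since the set of all agents has surplus $-B-2$. By Lemma 1, its positive stresses give feasible weights. ∎
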